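# The price of a finite item set in noisy pairwise search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a user's preference point in $\mathbb R^d$ is to be found from noisy paired comparisons, and that only $N$ existing items can be shown. Known error guarantees for adaptive search of this kind allow new items to be synthesized for each query. We ask what it costs to give up this freedom. For logistic responses with slope $k$, we determine the best possible error, up to constants, for every $d$, $k$ and query budget, once $N$ exceeds a constant multiple of $d$. The lower bound holds for every item set, and a simple greedy strategy attains it on random items. The restriction costs only constant factors until the error per coordinate reaches $d/N^2$. Beyond that point it multiplies the usual cost of noise by $\exp(\Theta(kd/N^2))$, so very reliable users are hard to locate precisely. For Gaussian items in high dimension we find the long-run penalty in closed form. We also show that the mean-cut rule of Canal, Massimino, Davenport and Rozell is order-optimal down to the scale $d/N^2$, but almost surely fails to converge when it may choose among all pairs.

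## 1 Introduction

In *pairwise search*, items and a user are represented as points in a common Euclidean space, and we estimate the user's point by repeatedly asking which of two items they prefer. Each query tests on which side of a bisecting hyperplane the user lies, and answers are least reliable near that hyperplane. Canal, Massimino, Davenport and Rozell [1] proposed two Bayesian strategies for this task, equiprobable max-variance (EPMV) and mean-cut max-variance (MCMV). Their analysis assumes that any hyperplane can be queried. Their algorithm and experiments use a fixed set of $N$ items, and select the pair that best imitates the desired hyperplane.

This raises a question: how much is lost because the items must already exist? Rounding a synthetic item to a nearby real one suggests that exponentially many items in $d$ are needed. On the other hand, only the bisector of a pair matters, and noisy answers carry information even about bisectors that miss the user. *The main contribution of this work is to determine how the error of pairwise search depends jointly on the number of items, the number of queries, the dimension and the noise level.*

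The answer is governed by the length $\rho=d/N^2$. Above this scale, random items are as good as synthetic ones, up to constants. Below it, progress depends on the user occasionally giving the "wrong" answer, and such answers become exponentially rare once the noise width $1/k$ is smaller than $\rho$. No placement of the items avoids this penalty.

We first prove the lower bound. We then analyze the pool version of MCMV, show that it can stall, and give a rule of the same computational cost that is optimal in all regimes. Finally, we evaluate the penalty exactly in a high-dimensional limit.

## 2 Background

### 2.1 Observation model

As in [1], the preference point $W$ is uniform on $\Omega=[-\frac12,\frac12]^d$, with $d\ge2$. The $N$ items are distinct, known, and independent of $W$. Throughout, $N^2\ge d$ and
$$\rho=d/N^2 .$$
For a pair $j=(p,q)$ of items, write
$$u_j=\frac{p-q}{\|p-q\|},\qquad s_j(w)=u_j^T\Big(w-\frac{p+q}2\Big)$$
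for the unit normal of the bisector and the signed distance to it. The response $Y=1$, meaning that $p$ is preferred, has probability
$$f(k_js_j(W)),\qquad f(x)=1/(1+e^{-x}). \tag{1}$$
Pairs may be repeated, and each response uses independent noise.

In the notation of [1], the *slope* is $k_j=2k_{pq}\|p-q\|$. Unless stated otherwise we use their "normalized" model, in which all pairs have the same slope $k\in(0,\infty]$. The value $k=\infty$ is the noiseless case, with the convention $\infty\cdot0=0$.

Our upper bounds concern items drawn independently from a density. For two draws $X,X'$, let $U=(X-X')/\|X-X'\|$ and $T=U^T(X+X')/2$. We call the density *$L$-regular*, where $L\ge1$, if:

- **(R1)** for every $w\in\Omega$, the density of $\|X-w\|$ is at most $L$;
- **(R2)** for every unit vector $v$, $\mathbb E(U^Tv)^2\ge1/(Ld)$ and $\mathbb E(U^Tv)^4\le L/d^2$;
- **(R3)** given $U$, the density of $T$ is at least $e^{-L(1+t^2)}$ for $|t|\le\sqrt d$.

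Centered Gaussians whose covariance eigenvalues lie between two positive constants are regular, with $L$ independent of $d$. In fixed dimension, so is every bounded, compactly supported density that is bounded below on the centered ball of radius $2\sqrt d$ (Section A.1). The letters $c,C$ denote positive constants that may change between occurrences. Unless noted, they depend at most on $L$.

### 2.2 Related work

The closest work is [1]. It proves an exponential lower bound on the error. For EPMV with arbitrary hyperplanes, it also bounds the time needed to shrink the determinant of the posterior covariance. It gives no upper bound on mean squared error and no guarantee for a fixed pool. Later methods synthesize a query and then approximate it by existing items [4, 5]. In [5] the resulting loss is studied experimentally.

Massimino and Davenport [2] analyze independent Gaussian pairs, with fresh items for every query. Their cell-counting argument, applied to $\binom N2$ bisectors, already identifies $\rho$ as a limit for noiseless comparisons. The corresponding $N^{-4}$ decay of squared error was observed numerically in a related quantization problem [6]. Jamieson and Nowak [3] use a fixed item set, but recover a ranking rather than a point. Work on pool-based active logistic regression [7, 8] competes with the best design or algorithm for a given pool, without evaluating that benchmark for pools of bisectors. To our knowledge, the joint dependence on items, queries and noise has not been determined before.

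It is well known that noise can help binary measurements. Examples include the attenuation paradox of test theory [9] and one-bit matrix completion [10]. Our proofs also borrow several ideas:

- measuring the progress of a split by the variance it removes [11];
- bounding information by comparison with a Gaussian mixture [12];
- locally optimal designs and their duality theory [13, 14];
- the leave-one-out method for random matrices [15].

## 3 Query selection

### 3.1 Minimizing estimation error

Let $\mathcal F_i$ contain the items and everything observed or drawn in the first $i$ rounds. The posterior $\pi_i$ of $W$ is log-concave, because the prior and the likelihoods (1) are. Denote its mean by $\mu_i$ and its covariance by $\Sigma_i$, and put $\mathrm{MSE}_i=\operatorname{Tr}\Sigma_i$. We assume that posterior expectations are computed exactly.

For a candidate pair $j$, let
$$\sigma_j=(u_j^T\Sigma_iu_j)^{1/2},\qquad \Delta_j=|s_j(\mu_i)|,$$
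and define its *swing*
$$\eta_3(j)=\sigma_j\Big[f\big(k(\Delta_j+\sigma_j/4)\big)-f\big(k(\Delta_j-\sigma_j/4)\big)\Big].$$
The bracket is the change in response probability across the middle of the posterior. A large swing guarantees progress. Proofs are given in the supplementary material.

**Lemma 3.1.** *Querying pair $j$ reduces $\mathrm{MSE}_i$ by at least $(\eta_3(j)/81)^2$ in conditional expectation. Moreover,*
$$\eta_3(j)\ge\tfrac12\,\sigma_j\tanh(k\sigma_j/4)\,e^{-k(\Delta_j-\sigma_j/4)_+}. \tag{2}$$

### 3.2 Information theoretic limits

For $A>0$ and $n\ge1$, define
$$\Psi_A(n)=\min\Big\{1,\ \ e^{-n/(Ad)}+\frac d{k^2n}+\min\Big(\rho^2,\ e^{Ak\rho}\frac d{k^2n}\Big)\Big\}.$$
When $k=\infty$, the inner minimum is $\rho^2$. The first two terms of the sum are the familiar limits set by counting bits and by Fisher information. The third is the price of the item set.

**Theorem 3.2.** *There is an absolute constant $c>0$ such that, for every set of $N$ items, every adaptive strategy, and every estimate $\widehat W_n$ based on $n$ queries,*
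$$\mathbb P\big(\|W-\widehat W_n\|^2\ge c\,d\,\Psi_c(n)\big)\ge0.9 .$$
*If the pairs have arbitrary slopes $k_j$, the same holds with $\rho^2\min(1,d/n)$ in place of $\Psi_c(n)$.*

The reason for the third term is that a typical user has at most $d/2$ bisectors within distance $\rho/200$. Even exact measurements along their normals leave half of the dimensions undetermined. Every other pair gives an exponentially predictable answer.

### 3.3 Strategy 1: Mean-cut, max-variance

In our notation, the pool versions of EPMV and MCMV in [1] maximize, respectively,
$$\eta_1(j)=k_j\sigma_j-\lambda\Big|\int f(k_js_j)\,d\pi_i-\tfrac12\Big|,\qquad \eta_2(j)=k_j\sigma_j-\lambda\Delta_j ,$$
where $\lambda>0$. To save computation, the maximum is taken over a random subpool. We retain each pair independently with probability $\beta\in(0,1]$ in each round, and write
$$\rho_\beta=\max(d,1/\beta)/N^2 .$$
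Thus $\rho_\beta=\rho$ whenever $\beta\ge1/d$.

**Theorem 3.3.** *Let $N\ge C\max(d,1/\beta)$ items be drawn from an $L$-regular density. Then MCMV with $\lambda=4k$, which maximizes $\sigma_j-4\Delta_j$, satisfies for all $n\ge1$*
$$\mathbb E\,\mathrm{MSE}_n\le Cd\Big(e^{-n/(Cd)}+\frac d{k^2n}+\rho_\beta^2\Big). \tag{3}$$

By Theorem 3.2, MCMV therefore uses an optimal number of queries, up to a constant factor, until the last term dominates. One might expect it to keep improving afterwards, since noisy responses identify $W$ exactly in the limit. This turns out to depend on the downsampling.

**Proposition 3.4.** *Fix any finite item set, any finite positive slopes and any $\lambda>0$, and run pool EPMV or MCMV. If $\beta=1$, then $\lim_n\mathrm{MSE}_n>0$ almost surely. If $\beta<1$ and the items affinely span $\mathbb R^d$, then $\mathrm{MSE}_n\to0$ almost surely.*

If the posterior became very narrow, both rules would ask about the same bisector forever. Downsampling, which the experiments of [1] do use, forces them to ask about others.

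### 3.4 Strategy 2: Max-swing

Lemma 3.1 suggests maximizing $\eta_3$, a rule we call MaxSwing. It has no tuning parameter. Like MCMV, it takes $O(d^2)$ operations per pair once $\mu_i$ and $\Sigma_i$ are known.

> **Algorithm 1: Pairwise search with a finite item set.** For $i=0,\dots,n-1$:
> 1. Retain each pair with probability $\beta$.
> 2. Query a retained pair maximizing $\eta_3$, or any pair if none is retained.
> 3. Update the posterior and compute $\mu_{i+1},\Sigma_{i+1}$.
>
> Return $\mu_n$.

The following is our main result.

**Theorem 3.5.** *Under the assumptions of Theorem 3.3, MaxSwing satisfies (3). Furthermore, for every $n\ge1$,*
$$\mathbb P\big(\|W-\mu_n\|^2\le C\,d\,\Psi_C(n)\big)\ge0.9 ,$$
*where $\rho_\beta$ replaces $\rho$ in the definition of $\Psi_C$.*

For $\beta\ge1/d$, Theorems 3.2 and 3.5 match up to constant factors in $n$, $N$ and the error. In particular, designing the items by hand saves at most a constant factor over drawing them at random.

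**Corollary 3.1.** *Assume the setting of Theorem 3.3 with $\beta\ge1/d$, and let $0<\varepsilon<\frac12$. Call a search successful if its squared error is at most $d\varepsilon^2$ with probability at least $0.9$.*

1. *If $N\ge C\big(d+\sqrt{d\min(k,1/\varepsilon)}\big)$, MaxSwing succeeds with $O\big(d\log\frac1\varepsilon+\frac d{k^2\varepsilon^2}\big)$ queries.*
2. *If $\varepsilon\le c\rho$ and $k<\infty$, success requires at least $c\,e^{ck\rho}\frac d{k^2\varepsilon^2}$ queries, on any item set.*
3. *If $n\ge Cd\log N$ and $k=N^2/d$, MaxSwing has squared error $O\big(d^4/(N^4n)\big)$ with probability at least $0.9$. No choice of items, slopes and strategy improves this order.*

*Proof.* In case 1 we have $k\rho\le1$ or $\rho\le c\varepsilon$, and Theorem 3.5 applies. Case 2 follows from the third term in Theorem 3.2. In case 3, $\Psi_C(n)=O(\rho^2d/n)$, which matches the second assertion of Theorem 3.2. ∎

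## 4 Results

We now replace the factor $e^{\Theta(k\rho)}$ by an exact value in the regime of many queries.

### 4.1 Long-run mean squared error

For $k<\infty$ and a probability vector $\xi$ on pairs, let
$$M(\xi,w)=\sum_j\xi_j\,k^2f'(ks_j(w))\,u_ju_j^T,\qquad \Lambda(w)=\min_\xi\operatorname{Tr}M(\xi,w)^{-1}.$$
This is the value of the locally A-optimal design [13]. Its role is classical, and we prove the version we need.

**Proposition 4.1.** *Suppose the items affinely span $\mathbb R^d$. Every strategy has $\liminf_n n\,\mathrm{MSE}_n\ge\Lambda(W)$ almost surely, and some strategy has $n\,\mathrm{MSE}_n\to\Lambda(W)$ almost surely.*

Since $f'\le\frac14$, we always have $\Lambda(w)\ge4d^2/k^2$. Equality holds when $d$ orthogonal bisectors pass through $w$. The ratio of $\Lambda(W)$ to $4d^2/k^2$ is thus the factor by which existing items multiply the number of queries, compared with ideal ones.

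### 4.2 The exact price in high dimension

**Theorem 4.2.** *Let the items be independent standard Gaussians. Suppose that $d\to\infty$, $N/d^2\to\infty$ and $k\rho\to\gamma\in(0,\infty)$. Then, in probability,*
$$\frac{\Lambda(W)}{4d^2/k^2}\ \longrightarrow\ F(\gamma)=\frac{\sinh x\cosh x-x}{2(x-\tanh x)},$$
*where $x>0$ solves $x-\tanh x=\zeta$ and $\zeta=\gamma\sqrt{7\pi/24}$.*

| $\gamma$ | 0.01 | 0.1 | 1 | 5 |
|---|---|---|---|---|
| $F(\gamma)$, rounded | 1.06 | 1.32 | 5.0 | 2800 |

For small $\gamma$ we have $F-1\sim\frac35(3\zeta)^{2/3}$, and for large $\gamma$ we have $F\sim e^{2\zeta+2}/(8\zeta)$. At given $d$ and $N$, the limiting error is proportional to $F(\gamma)/\gamma^2$. Numerically, this is smallest at $k\approx1.4\,N^2/d$.

### 4.3 Discussion

These results justify replacing synthetic queries by a pool, as is done in [1]. On the order of $d+\sqrt{dk}$ random items suffice at every accuracy, so there is no curse of dimensionality. They also show that the effect of noise reverses when the item set is small. Once $k$ is large compared with $N^2/d$, a more reliable user needs more queries to be located precisely.

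Our upper bounds assume the normalized noise model and exact posterior moments, and we have not optimized their constants. Accuracy below the scale $\rho$ also relies on the assumption, shared with [1], that repeated queries receive independent noise.

## A Supplementary material

We start with two elementary lemmas.

**Lemma A.1.** *Let $S$ be a real log-concave variable with mean $0$ and standard deviation $\sigma$. Its density is at most $1/\sigma$, and is at least $1/(64\sigma)$ on $[-\sigma/4,\sigma/4]$. Each of the events $S\ge\sigma/4$ and $S\le-\sigma/4$ has probability at least $1/9$.*

*Proof.* Take $\sigma=1$. By [16], the density is at most $1$ and $\mathbb P(S\ge0)\ge1/e$. Hence $\mathbb P(S\ge\frac14)\ge\frac1e-\frac14>\frac19$. Cantelli's inequality gives $\mathbb P(S>4)\le\frac1{17}$. So somewhere in $[\frac14,4]$ the density is at least $(\frac1e-\frac14-\frac1{17})/\frac{15}4>\frac1{64}$. The same holds for $-S$, and log-concavity gives the bound in between. ∎

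Let $\phi(z)=k^2z_+^2/(1+k^2z_+)$, with $\phi(z)=z_+$ if $k=\infty$. This function is convex and nondecreasing.

**Lemma A.2.** *If $\alpha>0$ and $z_{i+1}\le z_i-\alpha\phi(z_i)$ for all $i$, then*
$$z_n\le(z_0)_+e^{-\alpha n/4}+4/(\alpha k^2n).$$

*Proof.* The sequence is nonincreasing, so assume $z_n>0$. If $z_i\ge k^{-2}$, then $z_{i+1}\le e^{-\alpha/2}z_i$. Otherwise $1/z_{i+1}-1/z_i\ge\alpha k^2/2$. One of these cases occurs at least $n/2$ times. ∎

We will also use the following fact, for any pair $j=(p,q)$:
$$\big|\|p-w\|-\|q-w\|\big|\le2|s_j(w)|. \tag{4}$$
It follows by reflecting $w$ in the bisector and applying the triangle inequality.

### A.1 Examples of regular densities

Consider a centered Gaussian with covariance $\Gamma$, where $I/L_0\preceq\Gamma\preceq L_0I$.

For (R1), write $X$ as $\mathcal N(0,I/L_0)$ plus an independent vector, and condition on the latter. Then $\sqrt{L_0}\|X-w\|$ is noncentral chi. Its density is a mixture of central chi densities, which are uniformly bounded.

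For (R2), write $U=\Gamma^{1/2}\theta/\|\Gamma^{1/2}\theta\|$ with $\theta$ uniform on the sphere. Then use $\mathbb E\theta_1^2=1/d$ and $\mathbb E\theta_1^4\le3/d^2$.

For (R3), note as in [2] that $X+X'$ and $X-X'$ are independent. Given $U$, we therefore have $T\sim\mathcal N(0,U^T\Gamma U/2)$.

In the compactly supported example, (R1) is immediate. The density of $U$ is bounded above and below. The joint density of $(U,T)$ is bounded below for $|T|\le\sqrt d$, as one sees by considering pairs with midpoint of norm at most $\frac32\sqrt d$ and $\|X-X'\|\le\sqrt d$. This gives (R2) and (R3).

### A.2 Proof of Lemma 3.1

All moments are taken under the current posterior. Since $Y$ is binary, $\mathbb E[W|Y]$ is affine in $Y$. By the law of total variance, the expected reduction is
$$\frac{\|\operatorname{Cov}(W,Y)\|^2}{\operatorname{Var}Y}\ge4\operatorname{Cov}(S,f(kS))^2,\qquad S=s_j(W).$$
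If $Y$ is deterministic, both sides are read as zero. With $S'$ an independent copy of $S$, Lemma A.1 gives
$$\operatorname{Cov}(S,f(kS))=\tfrac12\mathbb E\big[(S-S')(f(kS)-f(kS'))\big]\ge\frac{\eta_3(j)}{162}.$$
Here we kept only the event that one variable exceeds the mean by at least $\sigma_j/4$ and the other falls below it by at least that much.

For (2), observe that for $a,b\ge0$,
$$f(b+a)-f(b-a)=\frac{\sinh a}{\cosh a+\cosh b},\qquad \cosh b\le e^{(b-a)_+}\cosh a .$$
The case $k=\infty$ is immediate. ∎

### A.3 Proof of Theorem 3.2

By conditioning on its internal randomness, we may assume that the strategy is deterministic. We define it arbitrarily on response strings of probability zero. It suffices to prove the bound separately for each of the three terms in $\Psi_c$, truncated at $1$.

Comparison with a Gaussian integral shows that a ball of radius $z\sqrt d$ in dimension $m\le d$ has volume at most
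$$e^{d/2}(2\pi)^{m/2}z^m. \tag{5}$$

**First term.** The estimate takes at most $2^n$ values. Hence $\mathbb P(\|W-\widehat W_n\|\le z\sqrt d)\le2^n(\sqrt{2\pi e}\,z)^d$. Take $z=c\,2^{-n/d}$.

**Third term.** We allow arbitrary slopes. Put
$$\delta=\rho/200,\qquad \kappa=\max_jk_j^2e^{-k_j\delta},\qquad \varepsilon_0=\min\big(\rho,\sqrt{d/(n\kappa)}\big),$$
where infinite slopes contribute $0$ to $\kappa$. Choose $\varepsilon\in[\varepsilon_0/2,\varepsilon_0]$ with $1/\varepsilon$ an integer.

*Side information.* Cut $\Omega$ by the coordinate grid of spacing $\varepsilon$ and by all hyperplanes $s_j=\pm\delta$. There are at most $d/\varepsilon+N^2\le2d/\varepsilon$ hyperplanes. The number of cells is therefore at most
$$\sum_{i\le d}\binom{2d/\varepsilon}i\le(2e/\varepsilon)^d .$$
The cell containing $W$ determines the center $z$ of its grid cube and the set $J=\{j:|s_j(W)|<\delta\}$. It also determines the sign of $s_j(W)$ for $j\notin J$. Let $G$ consist of this cell and the projection of $W$ onto $\operatorname{span}\{u_j:j\in J\}$.

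By Lemma A.1, $s_j(W)$ has density at most $\sqrt{12}$. Thus $\mathbb E|J|\le3.5N^2\delta$, and
$$\mathbb P(|J|>d/2)\le0.035 .$$

*A comparison law.* Extend the true law $\mathbb P$ by a variable $V=W+\varepsilon Z$, with $Z$ an independent standard Gaussian. Define a second law $\mathbb Q$ as follows. The point $W$ has the same prior, and $V\sim\mathcal N(z,\varepsilon^2I)$ given $W$. A query $j\in J$ is answered according to (1). A query $j\notin J$ is answered with probability $f(k_j\tilde s_j)$, where $\tilde s_j$ is the projection of $s_j(V)$ onto whichever of $[\delta,\infty)$ and $(-\infty,-\delta]$ contains $s_j(W)$. Under $\mathbb Q$, the responses are independent of $W$ given $G$.

The relative entropy between Bernoulli laws with means $f(a)$ and $f(b)$ is at most $\frac12(a-b)^2$ times the maximum of $f'$ between $a$ and $b$. Also $f'(x)\le e^{-|x|}$. Each response therefore contributes at most $\frac\kappa2(u_j^T(V-W))^2$ to the relative entropy. Under $\mathbb P$ the queries are independent of $Z$, so the chain rule gives
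$$D(\mathbb P\|\mathbb Q)\le\frac{\mathbb E\|W-z\|^2}{2\varepsilon^2}+\frac{n\kappa\varepsilon^2}2\le\frac d8+\frac d2 .$$

*Volume.* For small $\theta>0$, let $E$ be the event that $|J|\le d/2$ and $\|W-\widehat W_n\|\le\theta\varepsilon\sqrt d$. Consider a cell whose span has dimension $m\le d/2$. Its projection onto that span lies in a ball of radius $\varepsilon\sqrt d$. Under $\mathbb Q$ and given $G$, the point $W$ is uniform on a $(d-m)$-dimensional fiber of the cell and is independent of $\widehat W_n$. Fubini's theorem and (5) give
$$\mathbb Q(E)\le(2e/\varepsilon)^d\,e^d(2\pi)^{d/2}\varepsilon^d\theta^{d/2}\le(38\sqrt\theta)^d .$$
By data processing,
$$\mathbb P(E)\ln\frac1{\mathbb Q(E)}\le D(\mathbb P\|\mathbb Q)+\ln2\le d .$$
Hence $\mathbb P(E)\le0.05$ for a small absolute $\theta$. The squared error is thus at least $cd\varepsilon_0^2$ with probability at least $0.9$.

With equal slopes, $\varepsilon_0^2=\min\big(\rho^2,e^{k\rho/200}d/(k^2n)\big)$, which is the third term. With arbitrary slopes, $\kappa\le\delta^{-2}$, which gives the last assertion of the theorem.

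**Second term.** For $k<\infty$, repeat the argument with the grid alone. Take $J=\emptyset$, $\tilde s_j=s_j(V)$, $\kappa=k^2$ and $\varepsilon_0=\min\big(1,\sqrt{d/(nk^2)}\big)$. ∎

### A.4 Proof of Theorem 3.3

We first show that a typical point lies close to many bisectors with well-spread normals. We then deduce that useful pairs exist for any log-concave posterior that puts most of its mass on such points. The second step is deterministic, so the posterior may depend on the items.

Let $p_0=1/(12L^3)$, and choose $R\ge2$ with $2\sqrt L/(R-1)^2\le p_0/2$. Define
$$b=\frac{e^{-L(1+(R+1)^2)}}{64L},\qquad c_0=\frac{p_0}{512R},\qquad a=\frac{bc_0}{4L},\qquad \epsilon=\frac{abc_0}8 .$$
Let $\mathcal S$ be the class of subsets $\{u:|u^Th|<1<|u^Tv|\}$ of the sphere, for $h,v\in\mathbb R^d$. Each is a Boolean combination of four halfspaces, so $\mathcal S$ has VC dimension $O(d)$. Each is also a pointwise limit of members with rational parameters, so suprema over $\mathcal S$ may be taken over a countable class. Put
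$$\nu_w(S)=\mathbb P(U\in S,\ |U^Tw|\le R).$$

Call $w$ *$m$-rich* if there is a set $\mathcal J$ of at most $m$ pairs, each with $|s_j(w)|\le m/N^2$, such that
$$\#\{j\in\mathcal J:u_j\in S\}\ge m\,(b\,\nu_w(S)-\epsilon)\qquad\text{for all }S\in\mathcal S. \tag{6}$$

**Lemma A.3.** *If $Cd\le m\le N$, each fixed $w\in\Omega$ is $m$-rich with probability at least $1-Ce^{-cm}$.*

*Proof.* Extend the items to an infinite independent sequence and keep the first $N'\sim\mathrm{Poisson}(N/2)$. These form a Poisson process. It is contained in the item set except with probability $e^{-cN}$.

Let $\ell=m/(LN^2)$. Partition space into spherical shells of thickness $\ell$ around $w$. Form a second partition by shifting the radii by $\ell/2$. In each partition, select the pair in every shell that contains exactly two points, provided that $|s_j(w)|<\ell/4$. Let $\mathcal J$ be the set of all selected pairs. Let $Z_1(S)$ and $Z_2(S)$ count the pairs selected from each partition with normal in $S$.

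A shell has probability $p\le L\ell$ by (R1), so its expected number of points is at most $\frac12$. It contains exactly two points with probability between $N^2p^2/16$ and $N^2p^2/8$. In that case they are independent draws from the shell. By (4), two points whose bisector is within $\ell/4$ of $w$ share a shell in at least one partition. Using (R3),
$$\mathbb E[Z_1(S)+Z_2(S)]\ge\frac{N^2}{16}\,\mathbb P\big(|U^Tw-T|<\ell/4,\ U\in S\big)\ge2bm\,\nu_w(S).$$
The expected total count in each partition is at most $N^2L\ell/8=m/8$.

Within a partition, the shells are independent. Let $D=\sup_S|Z_1(S)-\mathbb EZ_1(S)|$, where $S$ ranges over $\mathcal S$ and the whole sphere. We use two standard bounds.

- The expected supremum of a Rademacher sum over $M$ points, for a class of VC dimension $V$, is $O(\sqrt{VM})$ [17, Section 8.3]. Symmetrization and Jensen's inequality then give $\mathbb ED\le C\sqrt{dm}$.
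- For independent summands bounded by $1$, with total variance at most $m$ for each $S$, Talagrand's inequality [18] gives $\mathbb P(D>2\mathbb ED+C\sqrt{mt}+Ct)\le e^{-t}$.

Take $t=cm$. For $m\ge Cd$ we obtain $D\le\epsilon m$ except with probability $e^{-cm}$, and likewise for $Z_2$. Then $|\mathcal J|\le m$. Since the left side of (6) is at least $\frac12(Z_1(S)+Z_2(S))$, the lemma follows. ∎

Let $m_0=\lceil K\max(d,1/\beta)\rceil$ for a large constant $K$, and let $\tau_0=m_0/N^2\le C\rho_\beta$. Define $\tau(w)=m/N^2$, where $m$ is the least integer in $[m_0,N]$ for which $w$ is $m$-rich. Set $\tau(w)=1$ if there is no such integer. Summing the tails in Lemma A.3, and using $e^{-cN}\le C/N^4$, gives
$$\mathbb P(\tau(W)>\tau_0)\le Ce^{-cm_0},\qquad \mathbb E\,\tau(W)^2\le C\rho_\beta^2. \tag{7}$$

**Lemma A.4.** *Let $\pi$ be a log-concave density on $\Omega$ with mean $\mu$ and covariance $\Sigma$, and let $r^2=\operatorname{Tr}\Sigma/d$. If $t<1$ and $\pi(\tau>t)\le\epsilon$, then at least $\epsilon m_0$ pairs satisfy*
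$$\sigma_j\ge ar,\qquad \Delta_j\le ar/8+t. \tag{8}$$

*Proof.* Draw $w\sim\pi$, $v\sim\mathcal N(0,\Sigma)$ and $U$ independently. Define
$$S_{w,v}=\{u:\ |u^T(w-\mu)|<ar/8,\ \ (u^Tv)^2>r^2/(2L)\}\in\mathcal S .$$
By (R2), $\mathbb E(U^Tv)^2\ge r^2/L$ and $\mathbb E(U^Tv)^4\le3Lr^4$. The Paley–Zygmund inequality shows that $(U^Tv)^2>r^2/(2L)$ with probability at least $p_0$.

Also by (R2), $\mathbb E\,U^T\Sigma U\le\sqrt L\,r^2$ and $\mathbb E(U^T\mu)^2\le\sqrt L$. So, except with probability $p_0/2$,
$$U^T\Sigma U\le R^2r^2,\qquad |U^T\mu|\le R-1 .$$
For such $U$, Lemma A.1 shows that $|U^T(w-\mu)|<ar/8$ with probability at least $a/(256R)$. In that case $|U^Tw|\le R$, because $r\le\frac12$. Therefore $\mathbb E\,\nu_w(S_{w,v})\ge c_0a$.

Consequently we can fix $w$ with $\tau(w)\le t$ and $\mathbb E_v\nu_w(S_{w,v})\ge c_0a-\epsilon$. This point is $m$-rich for some $m\ge m_0$ with $m/N^2\le t$. Let $\mathcal J$ be the corresponding set of pairs.

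If $j\in\mathcal J$ and $|u_j^T(w-\mu)|<ar/8$, then $j$ satisfies the second condition in (8). If it fails the first, Markov's inequality gives $\mathbb P_v(u_j\in S_{w,v})\le2La^2=4\epsilon$. Let $g$ be the number of pairs satisfying (8). Averaging (6) over $v$ yields
$$g+4\epsilon m\ge m(abc_0-2\epsilon)=6\epsilon m .\qquad∎$$

For $K\ge1/\epsilon$, the subpool contains one of these pairs with probability at least $1-e^{-\beta\epsilon m_0}\ge\frac12$.

**The recursion.** Let $r_i^2=\mathrm{MSE}_i/d$ and $t_i^2=\mathbb E[\tau(W)^2|\mathcal F_i]/\epsilon$. Markov's inequality gives $\pi_i(\tau>t_i)\le\epsilon$.

Suppose $t_i\le ar_i/16$. Then every pair satisfying (8) has $\sigma_j-4\Delta_j\ge ar_i/4$. If one is retained, the pair chosen by MCMV satisfies the same inequality. It therefore has $\sigma_j\ge ar_i/4$ and $\Delta_j\le\sigma_j/4$, and (2) gives $\eta_3(j)^2\ge c\,\phi(r_i^2)$.

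No query increases the expected error. Lemma 3.1 thus gives, in all cases,
$$\mathbb E[r_{i+1}^2|\mathcal F_i]\le r_i^2-\frac cd\,\phi\big(r_i^2-(16t_i/a)^2\big).$$
Put $z_i=\mathbb E[r_i^2-(16t_i/a)^2]$. Since $\mathbb Et_i^2$ does not depend on $i$, Jensen's inequality gives $z_{i+1}\le z_i-\frac cd\phi(z_i)$. Lemma A.2 and (7) now prove (3). ∎

### A.5 Proof of Proposition 3.4

By martingale convergence, $\mu_n$ and $\Sigma_n$ converge almost surely to the conditional mean and covariance given $\mathcal F_\infty$. Hence, almost surely on the event $\{\mathrm{MSE}_n\to0\}$, we have $\mu_n\to W$ and $\pi_n$ converges weakly to the point mass at $W$.

Let $\beta=1$ and work on this event. The utilities converge:
$$\eta_1(j)\to-\lambda\big|f(k_js_j(W))-\tfrac12\big|,\qquad \eta_2(j)\to-\lambda|s_j(W)| .$$
Pairs with different bisectors have equal limits only for a null set of $W$. So after some finite time $n_0$, all queries have the same bisector.

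Choose a direction $v$ parallel to this bisector. Let $\ell(w)$ be the length of the chord of $\Omega$ through $w$ in direction $v$. The likelihood factors after time $n_0$ are constant on each such chord. The product of the earlier factors lies in $[\delta,1]$ on $\Omega$, for some $\delta>0$. The conditional posterior on each chord is therefore at least $\delta$ times the uniform law, and
$$\mathrm{MSE}_n\ge\frac\delta{12}\int\ell(w)^2\,\pi_n(dw)\qquad(n\ge n_0).$$
The right side stays bounded away from zero, because $W$ is almost surely interior to $\Omega$. This contradiction shows that the event is null.

If $\beta<1$, each pair is the only retained pair with a fixed positive probability. Hence every pair is queried infinitely often. Let $H_n(w)$ be the Hessian of $-\log\pi_n$ on $\Omega$. When it is positive definite, the Brascamp–Lieb inequality [19] gives
$$\Sigma_n\preceq\int H_n(w)^{-1}\pi_n(dw). \tag{9}$$
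Since the normals span $\mathbb R^d$, the least eigenvalue of $H_n$ tends to infinity uniformly on $\Omega$. Thus $\Sigma_n\to0$. ∎

### A.6 Proof of Theorem 3.5

For a given posterior and subpool, MaxSwing achieves at least the swing of the MCMV pair. The proof of (3) therefore applies to it. By Markov's inequality, with probability at least $0.97$,
$$\|W-\mu_n\|^2\le Cd\big(e^{-n/(Cd)}+d/(k^2n)+\rho_\beta^2\big). \tag{10}$$
The squared error is also always at most $d$. This settles the cases $k=\infty$ and $n=1$, so assume $k<\infty$ and $n\ge2$.

Let $E_i$ be the event that $\pi_l(\tau>\tau_0)\le\epsilon$ for all $l\le i$. These posterior probabilities form a martingale. By Doob's inequality and (7), $\mathbb P(E_n)\ge0.96$ when $K$ is large.

On $E_i$, apply Lemma A.4 with $t=\tau_0$. By (2), the resulting pairs have $\eta_3^2\ge ce^{-2k\tau_0}\phi(r_i^2)$. Put $z_i=\mathbb E[r_i^2\mathbf 1_{E_i}]$. The events $E_i$ decrease, so Lemma 3.1 and Jensen's inequality give
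$$z_{i+1}\le z_i-\alpha\phi(z_i),\qquad \alpha=ce^{-2k\tau_0}/d .$$
Apply Lemma A.2 starting from time $\lfloor n/2\rfloor$, and bound the starting value by (3):
$$z_n\le C\Big(e^{-n/(Cd)}+\frac d{k^2n}+\rho_\beta^2e^{-\alpha n/8}\Big)+\frac8{\alpha k^2n}.$$
Now use $e^{-\alpha n/8}\le8/(\alpha n)$ and $\rho_\beta^2\le e^{2k\rho_\beta}/k^2$. This gives
$$\mathbb E\big[\|W-\mu_n\|^2\mathbf 1_{E_n}\big]=dz_n\le Cd\Big(e^{-n/(Cd)}+e^{Ck\rho_\beta}\frac d{k^2n}\Big).$$
Apply Markov's inequality with failure probability $0.03$, and take the smaller of the resulting bound and (10). The three failure probabilities sum to at most $0.1$. ∎

### A.7 Proof of Proposition 4.1

If $\hat\xi_n$ is the vector of query frequencies, then $H_n(w)=nM(\hat\xi_n,w)$.

**Lower bound.** Suppose $\liminf n\,\mathrm{MSE}_n<\infty$. As in Section A.5, $\mu_n\to W$, which is an interior point. Pass to a subsequence that attains the lower limit and along which $\hat\xi_n\to\xi$. By Taylor's theorem, the posterior density of $z=\sqrt n(w-\mu_n)$ has the form
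$$\exp\big(-a_n-b_n^Tz-\tfrac12z^TM(\xi,W)z+o(1)\big),$$
uniformly on compact sets.

These laws are tight, because their second moments are bounded. The vectors $b_n$ are then bounded, since otherwise every fixed ball would have vanishing mass relative to one of its translates. It follows that $a_n$ is bounded too. A further subsequence converges to a probability density, which must be Gaussian with covariance $M(\xi,W)^{-1}$. Fatou's lemma gives
$$\liminf n\,\mathrm{MSE}_n\ge\operatorname{Tr}M(\xi,W)^{-1}\ge\Lambda(W).$$

**Attainment.** In round $i$, query a uniformly random pair with probability $1/i$. Otherwise, draw the pair from a minimizer $\xi^{(i)}$ for $\Lambda(\mu_{i-1})$. Every pair is queried infinitely often, so the posterior concentrates at $W$ by (9).

Since $|(\log f')'|\le1$, we have
$$M(\xi,w)\preceq e^{k\|w-w'\|}M(\xi,w'). \tag{11}$$
Therefore $\operatorname{Tr}M(\xi^{(i)},W)^{-1}\le e^{2k\|\mu_{i-1}-W\|}\Lambda(W)$. The martingale law of large numbers gives $\hat\xi_n-\frac1n\sum_{i\le n}\xi^{(i)}\to0$. By convexity, $\limsup\operatorname{Tr}M(\hat\xi_n,W)^{-1}\le\Lambda(W)$. Combining this with (9) and (11) gives $\limsup n\,\mathrm{MSE}_n\le\Lambda(W)$. ∎

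### A.8 Proof of Theorem 4.2

By the law of large numbers, it suffices to treat a deterministic sequence $W=w$ with $\|w\|^2/d\to1/12$. In this proof constants may depend on $\gamma$, and all estimates hold with probability tending to one.

Let $y_j=k|s_j(w)|/2$. Then
$$\Lambda(w)=\frac4{k^2}\min_\xi\operatorname{Tr}M_\xi^{-1},\qquad M_\xi=\sum_j\frac{\xi_j\,u_ju_j^T}{\cosh^2y_j}.$$
Define
$$\omega(y)=\Big(\frac{\cosh x}{\cosh y}-1\Big)_+,\qquad \omega_j=\omega(y_j),\qquad M=\sum_j\omega_ju_ju_j^T .$$
We will show that the design proportional to $\omega_j\cosh^2y_j$ is asymptotically optimal. Write $B=M^{-1}$ and $B_j=(M-\omega_ju_ju_j^T)^{-1}$.

Fix a large constant $\bar y>x$. Call a pair *near* if $y_j\le\bar y$. Call it *tied* if the distances from its two items to $w$ differ by at most $4\bar y/k$. By (4), near pairs are tied.

**Counting pairs.** For a random pair, $s(w)=U^Tw-T$. Here $T\sim\mathcal N(0,\frac12)$ is independent of $U$, and $U^Tw$ converges in law to $\mathcal N(0,\frac1{12})$. Since $k\to\infty$, the expected number of pairs with $y_j\le y$ is
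$$\binom N2\frac{4y}k\Big(\sqrt{\tfrac6{7\pi}}+o(1)\Big)=\Big(\frac y\zeta+o(1)\Big)d .$$
By (R1), the expected number of ways to choose two tied pairs that share an item is $O(N^3/k^2)=O(d^2/N)=o(1)$. Disjoint pairs are independent, so the count above has variance $O(d)$. The same holds if we also require $|u_j^Tw|\ge1$. The expected number of near pairs with $|u_j^Tw|>\log d$ is $O(de^{-(\log d-1)^2})$. We conclude:

- **(a)** For each fixed $y\in(0,\bar y]$, there are $(y/\zeta+o(1))d$ pairs with $y_j\le y$. A positive proportion of them have $|u_j^Tw|\ge1$.
- **(b)** Every near pair has $|u_j^Tw|\le\log d$.
- **(c)** The tied pairs are disjoint.

**Independent normals.** Condition on the distances from all items to $w$, which determine the tied pairs and the event (c). The items remain independent, and their laws are invariant under orthogonal maps fixing $w$. On (c), we may apply an independent uniform map of this kind to each tied pair without changing the joint law. This preserves $s_j(w)$ and $u_j^Tw$ for those pairs.

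Condition on these quantities as well. Let $\theta_j$ be the normalized component of $u_j$ orthogonal to $w$. For the near pairs, the $\theta_j$ are now independent and uniform on the unit sphere of $w^\perp$. By (b), $\max_j\|u_j-\theta_j\|=o(1)$ over these pairs.

**Invertibility.** Fix $y^*\in(\zeta,x)$. The pairs with $y_j\le y^*$ have $\omega_j\ge c$, and by (a) there are between $(1+c)d$ and $Cd$ of them. In a basis beginning with $w/\|w\|$, the matrix with their normals as rows is $[g,\Theta]$. By (a), $\|g\|\ge c$. Representing the $\theta_j$ as normalized Gaussians, we have $\|\Theta-G/\sqrt d\|=o(1)$ for a standard Gaussian matrix $G$.

The singular values of an $m\times l$ standard Gaussian matrix with $m\ge l$ lie within $\sqrt l+t$ of $\sqrt m$, except with probability $2e^{-ct^2}$ [17, Section 7.3]. Apply this to $G$ and to its projection orthogonal to $g$. For every $h=(h_1,h')$ we get
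$$\|gh_1+\Theta h'\|\ge\max\big(c\|h'\|,\ c|h_1|-C\|h'\|\big)\ge c'\|h\| .$$
By a union bound, the same holds after deleting any one row. Hence $\|B\|$ and all $\|B_j\|$ are at most a constant $C_0$ that does not depend on $\bar y$. We choose $\bar y$ so that $\cosh\bar y\ge2C_0\cosh x$.

**The value of the design.** Let $t_l=\operatorname{Tr}B^l/d$ for $l=1,2$. The vector $\theta_j$ is independent of $B_j$, and $B^l-B_j^l$ has bounded rank and norm. Concentration of Lipschitz functions on the sphere, with a union bound over the $O(d)$ near pairs, gives
$$u_j^TB_j^lu_j=t_l+o(1)$$
uniformly over those pairs. The Sherman–Morrison formula states that
$$Bu_j=\frac{B_ju_j}{1+\omega_ju_j^TB_ju_j}. \tag{12}$$
Substituting this into $d=\sum_j\omega_ju_j^TBu_j$ and using (a), we find
$$1=\frac1\zeta\int_0^x\frac{\omega(y)t_1}{1+\omega(y)t_1}\,dy+o(1).$$
The integral is strictly increasing in $t_1$, and at $t_1=1$ it equals $x-\tanh x=\zeta$. Thus $t_1\to1$, and $t_2\ge t_1^2=1-o(1)$.

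Again by (a),
$$Q:=\sum_j\omega_j\cosh^2y_j=\frac d\zeta\int_0^x(\cosh x-\cosh y)\cosh y\,dy+o(d)=(F(\gamma)+o(1))\,d .$$
The design $\xi_j=\omega_j\cosh^2y_j/Q$ has $M_\xi=M/Q$. Its value is
$$\operatorname{Tr}M_\xi^{-1}=Q\operatorname{Tr}B=(F(\gamma)+o(1))\,d^2 .$$

**Optimality.** Let $D_j=\|Bu_j\|^2/\cosh^2y_j$ and $D=t_2/\cosh^2x$. By (12), uniformly over near pairs,
$$D_j=(1+o(1))\frac{t_2}{\max(\cosh x,\cosh y_j)^2}.$$
Every other pair has $D_j\le C_0^2/\cosh^2\bar y\le D$. So $\max_jD_j=(1+o(1))D$, and $D_j=(1+o(1))D$ whenever $\omega_j>0$. It follows that
$$\operatorname{Tr}B=\operatorname{Tr}(BMB)=\sum_j\omega_j\cosh^2y_j\,D_j=(1+o(1))QD .$$
For any design $\xi$, the Cauchy–Schwarz inequality now gives
$$\operatorname{Tr}M_\xi^{-1}\ge\frac{(\operatorname{Tr}B)^2}{\operatorname{Tr}(BM_\xi B)}\ge\frac{(\operatorname{Tr}B)^2}{\max_jD_j}=(1-o(1))\,Q\operatorname{Tr}B .$$
This matches the value of our design, and so $\Lambda(w)=(F(\gamma)+o(1))\,4d^2/k^2$. ∎
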